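# Reference Debt and the Limits of Variance-Reduced Q-Learning for Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case regret of LCB-Advantage-SSP, the model-free algorithm of Chen et al. (2021) for the Stochastic Shortest Path (SSP) problem, and bound what can be gained by redesigning its reference value function. Both results come from one quantity, the *reference debt*. It measures the bias that old references leave in the running averages, and we prove that it is large whenever the current reference is accurate. The first result is that the algorithm's lower-order term $B_\star^5S^2A/c_{\min}^4$ can be reduced by a factor of $\sqrt S$ and, up to logarithms, by nothing more. The second holds for every stage parameter and every monotone way of updating the reference: a minimax leading term forces a lower-order term of $\tilde\Omega(SA/c_{\min}^3)$. When zero costs are handled by clipping, the best regret in this family is $\tilde\Theta(K^{2/3})$.

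## 1 Introduction

In the SSP problem, a learner plays $K$ episodes in an unknown environment with $S$ states and $A$ actions, paying costs until she reaches a goal. Let $B_\star$ bound the optimal cost-to-go, and let $c_{\min}$ be the smallest cost. The minimax regret is $\tilde\Theta(B_\star\sqrt{SAK})$ (Rosenberg et al., 2020; Cohen et al., 2021; Tarbouriech et al., 2021).

Chen et al. (2021) reach this rate with two algorithms. Their model-based algorithm has lower-order term $B_\star S^2A$. Their model-free algorithm, LCB-Advantage-SSP, has lower-order term $B_\star\kappa^4S^2A$, where $\kappa=B_\star/c_{\min}$, and its guarantee degrades to $\tilde O(K^{4/5})$ when costs can be zero. We ask how much of this gap a better analysis or a better reference could close.

- In Section 4, we find the exact regret of LCB-Advantage-SSP. Once $K$ exceeds $\kappa^3SA$ by a polylogarithmic factor, it is
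$$\tilde\Theta\Big(B_\star\sqrt{SAK}+\min\big\{B_\star\kappa\sqrt{SAK},\;B_\star\kappa^4S^{3/2}A\big\}\Big).$$
So the fourth power of $1/c_{\min}$ is real, and so is a superlinear dependence on $S$.

- In Section 5, we allow any stage parameter and any monotone reference rule. For constant $B_\star$, every such learner has regret
$$\tilde\Omega\Big(\min\big\{\sqrt{\kappa SAK},\;\kappa(SA)^{2/3}K^{1/3}\big\}\Big),$$
so none is minimax optimal before $K\approx\kappa^6SA$. With zero costs, we improve the exponent of $K$ from $4/5$ to $2/3$ and show that $2/3$ is optimal for the family.

These lower bounds concern the reference-advantage method. They do not apply to every learner with small memory.

**Techniques.** The variance-reduced update adds the all-time average of the reference and subtracts its recent average. If the reference has risen, the difference is a bias, and an action repeated $h$ times per episode amplifies this bias by $h$. An accurate reference can only be obtained after many plays under inaccurate ones. We show that using variance reduction to shorten this period multiplies the accumulated bias again. This gives a deterministic induction that is valid for all reference rules at once (Section 3).

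**Related Work.** The reference-advantage update is due to Zhang et al. (2020), and Li et al. (2021b) shortened its burn-in for finite-horizon problems. The bias from old references appears in these analyses, and in that of Chen et al. (2021), as a term to be bounded from above. Here it is bounded from below.

Algorithm-specific lower bounds are known for plain Q-learning (Li et al., 2021a; Peng, 2026) and for the gap-dependent regret of optimistic algorithms (Simchowitz and Jamieson, 2019). Our instance, a collection of bandits with self-loop arms, follows Rosenberg et al. (2020) and Chen et al. (2023). The upper bound in Theorem 5 adapts the Bernstein analysis of Jin et al. (2018).

## 2 Preliminaries

An instance has $S\ge3$ states, including the goal $g$, and $A\ge2$ actions, with costs in $[c_{\min},1]$. Let $V^\star$ and $Q^\star$ be the values of the optimal proper policy, $B_\star=\max_sV^\star(s)\ge1$, and $T_\star$ the largest expected hitting time of that policy. If $C_K$ is the learner's total cost, her regret and pseudo-regret are
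$$R_K=C_K-KV^\star(s_{\rm init}),\qquad \bar R_K=\sum_t\big(Q^\star(s_t,a_t)-V^\star(s_t)\big).$$

**Reference-Advantage Learners.** LCB-Advantage-SSP keeps tables $Q$ and $V^{\rm ref}$, both initially zero, and acts greedily. We break ties toward the smallest index. It sets $V(s)=\min_aQ(s,a)$, and all values at $g$ are zero. A scalar $\hat B$ starts at $1$ and is reset to $2V(s)$ whenever $V(s)>\hat B$.

The plays of each state-action pair are divided into stages of lengths $e_1=H$ and $e_{j+1}=\lfloor(1+1/H)e_j\rfloor$. Write $E_j=e_1+\dots+e_j$. Since $e_j\ge H$,
$$\Big(1+\frac1{2H}\Big)e_j\le e_{j+1}\le\Big(1+\frac1H\Big)e_j,\qquad E_j\le3He_j,\qquad E_{j+1}\le3E_j.\tag{1}$$

Consider a stage $I$ of length $m$ that ends with the $n$-th play of $(s,a)$. Let $V_i$ and $U_i$ be the values of $V$ and $V^{\rm ref}$ at the next state of the $i$-th play, read at that time. The entry $Q(s,a)$ is replaced by the largest of itself and the two targets
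$$Q^{(1)}=\hat c+\frac1m\sum_{i\in I}V_i-2\hat B\sqrt{\frac\iota m}-\sqrt{\frac{\hat c\iota}n}-\frac\iota n,\qquad Q^{(2)}=\hat c+\frac1n\sum_{i\le n}U_i+\frac1m\sum_{i\in I}(V_i-U_i)-b,$$
where
$$b=\sqrt{\frac{\nu^{\rm ref}\iota}n}+\sqrt{\frac{\nu\iota}m}+\Big(\frac4n+\frac3m\Big)\hat B\iota+\sqrt{\frac{\hat c\iota}n}.$$
Here $\hat c$ is the empirical mean cost and $\iota=256\ln^6(4SAB_\star^8n^5/\delta)$, with $\delta\le1/8$. The quantities $\nu^{\rm ref}$ and $\nu$ are the empirical variances of $(U_i)_{i\le n}$ and $(V_i-U_i)_{i\in I}$.

The algorithm copies $V(s)$ into $V^{\rm ref}(s)$ whenever the number of visits to $s$ is a power of two not exceeding a threshold $\theta$. Its *standard tuning* is as follows.

- With $\beta=c_{\min}/(2B_\star^2SAK)$, the parameter $H$ is $4\kappa\ln(2/\beta)+1$ rounded up to a power of two.
- The threshold $\theta$ is a power of two between $\kappa^2H^3SA$ and $\tilde O(\kappa^2H^3SA)$.

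A *reference-advantage (RA) learner* is this algorithm with any integer $H\ge1$ and any rule for changing $V^{\rm ref}$ between steps. The only requirement is that $V^{\rm ref}$ never decreases and never exceeds $V$. The rule may be randomized and may use the whole history. This includes every threshold $\theta$, a single refresh as in Zhang et al. (2020), and data-dependent settling in the style of Li et al. (2021b).

**The Hard Instance.** For $v_\star\ge1$, $c\in(0,1]$ and $\Delta>0$, let $v=v_\star+\Delta$ and $h=v/c$. In $M(v_\star,c,\Delta)$, every action at $s_{\rm init}$ costs $1$ and leads to one of $S-2$ *rooms*, chosen uniformly. Each action in a room either reaches $g$ or stays in the room.

- One *good* action costs $1$ and reaches $g$ with probability $1/v_\star$.
- The other $A-1$ *slow* actions cost $c$ and reach $g$ with probability $1/h$.

Thus $B_\star=T_\star=1+v_\star$, and each play of a slow action adds $\Delta/h$ to $\bar R_K$. The difference $R_K-\bar R_K$ is a stopped martingale with second moment at most $B_\star^2K$. Our lower bounds on $\bar R_K$ therefore also hold for $\mathbb E[R_K]$, and they hold for $R_K$ with constant probability up to an additive $O(B_\star\sqrt K)$.

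**Other Notations.** We write $(x)_+=\max\{x,0\}$. Polylogarithms, including those hidden by $\tilde O$ and $\tilde\Omega$, are in $S,A,K,\kappa$ and $1/\delta$.

## 3 Reference Debt

Run any RA learner on the hard instance with $h\ge16$, and fix a room $s$ and a slow action $a$. For the $j$-th stage of $(s,a)$, define:

- the *deficit* $d_j=1-Q(s,a)/v$ during the stage;
- the *reference deficit* $\rho_j$, the average of $1-V^{\rm ref}(s)/v$ over the plays of the stage;
- the *reference debt* $W_j=\sum_{k<j}e_k(\rho_k-\rho_j)$.

The recent average of $V^{\rm ref}(s)$ exceeds its all-time average by exactly $vW_j/E_j$. Our argument uses only the following two properties of these sequences.

**Property 1 (Small steps).** The sequences $d_j$ and $\rho_j$ are non-increasing, $d_1=1$, $d_j\le\rho_j\le1$, and $d_{j+1}\ge(1-1/h)d_j$.

**Property 2 (Price of progress).** If $d_{j+1}<d_j$, then at least one of the following holds:
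$$e_j\ge\frac{h^2(1-d_j)^2}{d_j^2};\tag{P1}$$
$$e_j\ge\frac{h(1-d_j)}{d_j},\qquad e_j\ge\frac{h(\rho_j-d_j)^2}{d_j^2},\qquad\text{and}\qquad E_j\ge\frac{(h-1)W_j}{d_j}.\tag{P2}$$

The two alternatives correspond to progress through $Q^{(1)}$ and through $Q^{(2)}$. The next lemma is proved in Appendix B.

**Lemma 1.** *With probability at least $1-\delta$, both properties hold for every room and every slow action.*

The rest of this section is deterministic. We first ask what it takes to halve the deficit.

**Lemma 2.** *Let $x\le1/4$, and suppose the deficit drops to $x$ or below. Then some stage $k$ with $x<d_k\le2x$ satisfies*
$$\text{(a)}\ \ E_k\ge\frac{h^3}{128x^2}\qquad\text{or}\qquad\text{(b)}\ \ E_k\ge\max\Big\{\frac{h^2}{32x},\ \frac{h^2(\rho_k-2x)_+^2}{32x^2},\ \frac{hW_k}{4x}\Big\}.$$
*If (b) holds and $\rho_k>1/16$, then $E_k\ge2^{-15}h^2/x^2$.*

*Proof.* The first deficit that is at most $2x$ exceeds $2x(1-1/h)$. After $t$ further decreases, the deficit still exceeds $2x(1-(t+1)/h)$. Hence at least $h/2-1\ge h/4$ stages with $d_j\in(x,2x]$ make progress. At least $h/8$ of them satisfy the same alternative of Property 2. Let $k$ be the last of these.

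Under (P1), each of them has length at least $h^2/(16x^2)$, which gives (a). Under (P2), each has length at least $h/(4x)$. Each also has length at least $h(\rho_k-2x)_+^2/(4x^2)$, because $\rho_j\ge\rho_k$. Together with the third condition of (P2) at stage $k$, this gives (b).

For the final claim, use the second term of (b) if $x\le1/64$, and the first term otherwise. ∎

Now let $F(\rho)=\min\{h^2/\rho^2,\;h^3/\rho\}$ and $\gamma=2^{-22}$. The key lemma says that an accurate reference always carries a large debt.

**Lemma 3.** *Every stage with $\rho_j\le1/16$ has $W_j\ge\gamma F(\rho_j)$.*

*Proof.* We use induction on $j$. Let $x=2\rho_j$. Since $d_j\le x$, Lemma 2 gives a stage $k<j$ with $\rho_k\ge d_k>2\rho_j$. Therefore
$$W_j\ge E_k(\rho_k-\rho_j)\ge E_k\rho_k/2.$$
There are three cases.

- If (a) holds, then $\rho_k>x$ gives $W_j\ge h^3/(512\rho_j)$.
- If (b) holds and $\rho_k>1/16$, then $W_j\ge2^{-20}h^2/x^2=\gamma h^2/\rho_j^2$.
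- If (b) holds and $\rho_k\le1/16$, the induction hypothesis gives $W_k\rho_k\ge\gamma\min\{h^2/\rho_k,h^3\}\ge16\gamma h^2$. So
$$W_j\ge\frac{hW_k}{4x}\cdot\frac{\rho_k}2=\frac{hW_k\rho_k}{16\rho_j}\ge\frac{\gamma h^3}{\rho_j}.\qquad∎$$

An inaccurate reference leaves too much variance, and an accurate one leaves too much debt. Balancing the two gives our generic bound.

**Theorem 1.** *Let $h^{-5}\le x\le1/8$. Under Properties 1 and 2, a slow action whose deficit has dropped to $x$ or below has been played at least $2^{-24}\min\{h^2x^{-2},\;h^{5/2}x^{-3/2}\}$ times.*

*Proof.* Take $k$ from Lemma 2. Only case (b) with $\rho_k\le1/16$ needs an argument. Let $r=(hx)^{1/4}$, so that $r\ge4x$ and $r\ge1/h$. If $\rho_k\ge r$, then $E_k\ge h^2r^2/(128x^2)$. Otherwise Lemma 3 gives $W_k\ge\gamma h^2/r^2$, so $E_k\ge\gamma h^3/(4xr^2)$. Both bounds are at least $2^{-24}h^{5/2}x^{-3/2}$. ∎

For comparison, $\tilde O(h/x^2)$ plays suffice to estimate the value of a slow action to relative accuracy $x$.

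## 4 The Exact Regret of LCB-Advantage-SSP

Under the standard tuning, the reference keeps improving for a long time, and Lemma 3 turns this improvement into regret.

**Theorem 2.** *There is a polylogarithm $L$ with the following property. If $B_\star\ge2$, $\kappa\ge L$ and $K\ge L\kappa^3SA$, then on some instance with these parameters, LCB-Advantage-SSP with its standard tuning has, with probability at least $1-2\delta$,*
$$\bar R_K=\tilde\Omega\Big(\min\big\{B_\star\kappa\sqrt{SAK},\;B_\star\kappa^4S^{3/2}A\big\}\Big).$$

*Proof Sketch.* Take $h\approx\kappa$ and relative gap $x\approx\kappa\sqrt{SA/K}$. The target $Q^{(1)}$ brings all deficits down to about $x$ within $K$ episodes. For most slow actions, the reference deficit at that time is at most about $\max\{x,1/(h\sqrt S)\}$. Lemmas 2 and 3 then force about $\min\{h^3/x^2,\;h^5\sqrt S/x\}$ plays. The full proof is in Appendix C. ∎

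The matching upper bound, also proved in Appendix C, sharpens Theorem 3 of Chen et al. (2021).

**Theorem 3.** *With its standard tuning, on every instance, LCB-Advantage-SSP has with probability $1-O(\delta)$*
$$R_K=\tilde O\Big(\min\big\{B_\star\kappa\sqrt{SAK}+B_\star\kappa^2SA,\;\;B_\star\sqrt{SAK}+B_\star\kappa^4S^{3/2}A\big\}\Big).$$

Together with the $\Omega(B_\star\sqrt{SAK})$ lower bound of Rosenberg et al. (2020), these theorems give the formula in Section 1. In particular, the algorithm stays a factor $\kappa$ from optimal until $K\approx\kappa^6S^2A$, and it reaches the minimax rate only at $K\approx\kappa^8S^2A$.

## 5 A Lower Bound for Every Reference Rule

One might hope to avoid Theorem 2 by refreshing the reference at better times. The next theorem limits every such attempt. The proofs for this section are in Appendix D.

**Theorem 4.** *There is a polylogarithm $L$ with the following property. Let $c_{\min}\le1/16$ and $LSA/c_{\min}\le K\le SA/c_{\min}^6$. For every RA learner, some instance with $B_\star\le2$ and $T_\star=2$ forces, with probability at least $1-2\delta$,*
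$$\bar R_K=\tilde\Omega\bigg(\min\bigg\{\sqrt{\frac{SAK}{c_{\min}}},\;\frac{(SA)^{2/3}K^{1/3}}{c_{\min}}\bigg\}\bigg).$$

Take $K$ smaller than $SA/c_{\min}^6$ by a large polylogarithmic factor. It follows that any guarantee of the form $\tilde O(\sqrt{SAK}+\Psi)$, with $\Psi$ independent of $K$, requires $\Psi=\tilde\Omega(SA/c_{\min}^3)$.

A learner can avoid all debt by never updating the reference, at a price in the leading term.

**Theorem 5.** *With the standard $H$ and $\theta=0$, the regret is $\tilde O(B_\star\sqrt{\kappa SAK}+B_\star\kappa^2SA)$ with probability $1-O(\delta)$.*

So for $\kappa^3SA\ll K\le\kappa^6S^2A$, the reference updates of LCB-Advantage-SSP make its worst-case regret *larger*, by a factor of about $\sqrt\kappa$.

**Zero Costs.** When $c_{\min}=0$, Chen et al. (2021) raise every observed cost below some $\epsilon$ to $\epsilon$ and run the learner on the clipped costs. Theorems 4 and 5 determine the best that this recipe can achieve.

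**Corollary 6.** *Fix a constant $\bar T\ge2$, and let $K/(SA)$ exceed a large enough polylogarithm. Consider instances with costs in $[0,1]$ and $T_\star\le\bar T$. Every RA learner, with every clipping level, has worst-case expected regret $\tilde\Omega((SA)^{1/3}K^{2/3})$. Some RA learner with clipping has regret $\tilde O((SA)^{1/3}K^{2/3})$ with probability $1-O(\delta)$.*

**What Remains Open.** Among RA learners with a minimax leading term, the best power of $1/c_{\min}$ lies between $3$ and $4$, and we do not determine it. Our family uses one schedule and one reference, so it does not contain the parameter-free variant of Chen et al. (2021), which runs several of each. It also excludes algorithms that discard old samples of the reference.

## References

- L. Chen, M. Jafarnia-Jahromi, R. Jain, H. Luo (2021). Implicit finite-horizon approximation and efficient optimal algorithms for stochastic shortest path. arXiv:2106.08377.
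- L. Chen, A. Tirinzoni, M. Pirotta, A. Lazaric (2023). Reaching goals is hard: settling the sample complexity of the stochastic shortest path. arXiv:2210.04946.
- A. Cohen, Y. Efroni, Y. Mansour, A. Rosenberg (2021). Minimax regret for stochastic shortest path. arXiv:2103.13056.
- C. Jin, Z. Allen-Zhu, S. Bubeck, M. I. Jordan (2018). Is Q-learning provably efficient? NeurIPS.
- G. Li, C. Cai, Y. Chen, Y. Wei, Y. Chi (2021a). Is Q-learning minimax optimal? A tight sample complexity analysis. arXiv:2102.06548.
- G. Li, L. Shi, Y. Chen, Y. Chi (2021b). Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. arXiv:2110.04645.
- Y. Peng (2026). Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901.
- A. Rosenberg, A. Cohen, Y. Mansour, H. Kaplan (2020). Near-optimal regret bounds for stochastic shortest path. arXiv:2002.09869.
- M. Simchowitz, K. Jamieson (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. arXiv:1905.03814.
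- J. Tarbouriech, R. Zhou, S. S. Du, M. Pirotta, M. Valko, A. Lazaric (2021). Stochastic shortest path: minimax, parameter-free and towards horizon-free regret. arXiv:2104.11186.
- Z. Zhang, Y. Zhou, X. Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. arXiv:2004.10019.

## A Preliminaries for the Appendix

**Events for the Lower Bounds.** For an action in a room, let $X_1,X_2,\dots$ be the i.i.d. indicators that its successive plays reach $g$, and let $p$ be their mean. Put $\lambda_n=\ln(4SAn^5/\delta)$, so that $\lambda_n\ge1+\ln n$ and $\iota\ge256\lambda_n^6$.

Let $\mathcal E$ be the event that, for all rooms, all actions, all $n$ and all intervals $I\subseteq[n]$,
$$-\sqrt{2p|I|\lambda_n}\le\sum_{i\in I}(X_i-p)\le\sqrt{2p|I|\lambda_n}+\lambda_n.\tag{2}$$
By the Chernoff and Bernstein inequalities, (2) fails for a given interval ending at $n$ with probability at most $2e^{-\lambda_n}$. A union bound gives $\Pr(\mathcal E)\ge1-\delta$. On $\mathcal E$ we also have
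$$\sum_{i\in I}X_i\le2p|I|+\tfrac32\lambda_n.\tag{3}$$
At most $K$ plays reach $g$, and $p\ge1/h$. So (2) bounds every play count by $\tilde O(hK)$, and all values of $\iota$ and $\lambda_n$ used in the rooms are at most a deterministic polylogarithm $L_0$.

Let $\mathcal E'$ be the event that every room receives at least $K/(2S)$ episodes. It has probability at least $1-\delta$ when $K\ge8S\ln(S/\delta)$, which holds in all our theorems.

**Facts for the Upper Bounds.** Let $T$ be the number of steps, $s_t'$ the next state, and $P_t=P_{s_t,a_t}$. A subscript $t$ on a table denotes its value at the start of step $t$. Let $I_t$ be the set of steps in the last completed stage of $(s_t,a_t)$, and let $m_t,n_t,\hat c_t,\nu_t,b_t$ be the quantities computed at its end. Terms involving them are zero if there is no such stage.

Chen et al. (2021) prove the following facts, with probability $1-O(\delta)$, for the standard $H$. The numbering in parentheses is theirs. Their proofs use $B_\star$ only as an upper bound on $V^\star$, and only (F5) uses the value of $\theta$.

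**(F1)** (Lemma 9, Theorem 1.) We have $Q_t\le Q^\star$. Let $Q_j^\star$ and $V_j^\star$ be the optimal $j$-step values. Call $\xi$ an *overhead* if
$$\sum_t(\mathring Q-Q_t)_+(s_t,a_t)\le\xi+\Big(1+\frac3H\Big)\sum_t(\mathring V-V_t)_+(s_t)$$
holds for $(\mathring Q,\mathring V)=(Q^\star,V^\star)$ and for all $(Q_j^\star,V_{j-1}^\star)$ with $j\le H$. For any overhead, $R_K=\tilde O(\sqrt{B_\star C_K}+B_\star+\beta C_K+\xi)$.

**(F2)** (Proof of Theorem 2.) There is an overhead of order $\tilde O\big(B_\star HSA+\sum_tb_t+\sum_tP_t(V^{\rm ref}_{T+1}-V^{\rm ref}_t)\big)$.

**(F3)** (Lemmas 6 and 7, Corollary 6.) We have $B_\star\beta T=\tilde O(H^4)$. For all weights $\omega_t\in\{0,1\}$,
$$\sum_t\omega_t(V^\star-V_t)(s_t)\le B_\star\beta T+\tilde O\Big(B_\star H^2SA+B_\star\sqrt{H^3SA\textstyle\sum_t\omega_t}\Big).$$
For $r\ge2B_\star\beta$, at most $\tilde O(B_\star^2H^3SA/r^2)$ steps have $(V^\star-V_t)(s_t)\ge r$.

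**(F4)** (Lemmas 5, 12, 14, 28 and the proof of Lemma 11.) We have
$$\sum_t\frac1{m_t}=\tilde O(HSA),\qquad\sum_t\sqrt{\frac{\hat c_t}{n_t}}=\tilde O(\sqrt{SAC_K}+SA),\qquad\sum_t{\rm Var}_{P_t}(V^\star)=\tilde O(B_\star C_K+B_\star^2).$$
For $Z_t\ge0$, we have $\sum_t\frac1{m_t}\sum_{l\in I_t}Z_l\le(1+1/H)\sum_tZ_t$. If $f_t$ takes values in $[0,\bar f]$, vanishes at $g$ and is non-increasing in $t$, then $\sum_tf_t(s_t')\le\sum_tf_t(s_t)+(S+1)\bar f$.

**(F5)** (Lemma 11.) For the standard $\theta$, we have $\sum_tb_t=\tilde O(\sqrt{B_\star SAC_K}+B_\star H^2S^{3/2}A)$.

## B Omitted Details for Section 3

We first show that the empirical Bernstein bonus exceeds the noise by a full standard deviation.

**Lemma 4.** *Assume $\mathcal E$ and $p\le1/4$. Let $I\subseteq[n]$ be an interval of length $m$, and let $(z_i)_{i\in I}$ be a monotone sequence in $[0,\hat B]$ with mean $\bar z$. Let $\bar Y$ and $\nu$ be the empirical mean and variance of $Y_i=(1-X_i)z_i$. Then*
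$$\bar Y-\sqrt{\nu\iota/m}-\hat B\iota/m\le(1-p)\bar z-\bar z\sqrt{p/m}.$$

*Proof.* Write $\lambda=\lambda_n$ and $\sigma^2=\frac pm\sum z_i^2\ge p\bar z^2$. Number $I$ from the end at which $z$ is largest, so that $z_1\ge\dots\ge z_m$. Abel summation, (2) and the Cauchy–Schwarz inequality give
$$\sum_i(p-X_i)z_i\le\sqrt{2p\lambda}\sum_iz_i\big(\sqrt i-\sqrt{i-1}\big)\le\sqrt{2p\lambda(1+\ln m)\textstyle\sum_iz_i^2}\le\lambda\sigma\sqrt{2m}.$$

We claim that $\sigma^2\le4\nu+8\hat B^2\lambda/m$. This is immediate if $pm\le8\lambda$. Otherwise (2) shows that the mean $\bar X$ of the $X_i$ is at least $p/2$. Abel summation and (3) give $\sum X_iz_i^2\le\frac12\sum z_i^2+\frac32\lambda\hat B^2$. By Cauchy–Schwarz, $\bar Y^2\le(1-\bar X)\frac1m\sum Y_i^2$. Hence
$$\nu\ge\frac{\bar X}m\sum_iY_i^2\ge\frac p{2m}\Big(\frac12\sum_iz_i^2-\frac32\lambda\hat B^2\Big),$$
which proves the claim. Combining the two estimates,
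$$\bar Y-(1-p)\bar z+\frac\sigma{\sqrt m}\le(\sqrt2\lambda+1)\Big(2\sqrt{\frac\nu m}+\frac{\sqrt{8\lambda}\,\hat B}m\Big)\le\sqrt{\frac{\nu\iota}m}+\frac{\hat B\iota}m.\qquad∎$$

*Proof of Lemma 1.* Assume $\mathcal E$, and consider stage $j$ of a slow action. Write $p=1/h$, $m=e_j$, $n=E_j$ and $q=v(1-d_j)$, and note that $\hat c=c=pv$.

The learner is greedy and $Q(s,a)$ is constant during the stage. So $V(s)=q$ at every play of the stage. It follows that $V^{\rm ref}(s)\le q\le\hat B$, and hence $\rho_j\ge d_j$. The monotonicity claims follow from those of $Q$ and $V^{\rm ref}$.

Since $V_i=(1-X_i)q$, inequality (2) gives $Q^{(1)}\le pv+(1-p)q-q/\sqrt m$. Equivalently,
$$1-\frac{Q^{(1)}}v\ge(1-p)d_j+\frac{1-d_j}{\sqrt m}.\tag{4}$$

For $Q^{(2)}$, apply Lemma 4 twice: on $[n]$ with $z_i$ the value of $V^{\rm ref}(s)$ at play $i$, and on the stage with $z_i$ equal to $q$ minus that value. The unused part of $b$ is at least $2\hat B\iota/m\ge q/m$. We obtain
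$$1-\frac{Q^{(2)}}v\ge(1-p)d_j+\frac{1-d_j}m+(\rho_j-d_j)\sqrt{\frac pm}+(1-p)\frac{W_j}n.\tag{5}$$

In (4) and (5), all terms after $(1-p)d_j$ are non-negative. This gives $d_{j+1}\ge(1-p)d_j$. If $d_{j+1}<d_j$, then in one of (4) and (5) each of these terms is smaller than $pd_j$. Rearranging gives (P1) or (P2). ∎

On $\mathcal E$ all deficits are positive, so $V\le v$ in every room. Both targets at $s_{\rm init}$ are then at most $1+2v$. Therefore $\hat B\le6v$ throughout.

## C Omitted Details for Section 4

For the lower bound we use $M(B_\star-1,c_{\min},\Delta)$ with $x_0=\Delta/v\in[\beta,1/2]$. Then $\kappa/2\le h\le2\kappa$, and the standard tuning satisfies
$$2h\ln(2/\beta)\le H=\tilde O(h),\qquad\theta\ge h^5SA/32.$$
The next lemma shows that the values do converge, which forces the reference to move.

**Lemma 5.** *On $\mathcal E$, there is a polylogarithm $L_1$ such that the following holds for every room $s$ and every $x\in[x_0,1]$. At most $L_1Ah^3/x^2$ visits to $s$ have $V(s)<(1-2x)v$, and at most $L_1Ah^2/x^2$ of them reach $g$.*

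*Proof.* Fix an action $a$ with exit probability $p\ge1/h$. Let $v_a\in\{v_\star,v\}$ be the value of repeating it, and let $u=v_a-Q(s,a)$. If $a$ is played at a visit of the stated kind, then $u>xv$.

By (2) and $\hat B\le6v$, the target $Q^{(1)}$ after a stage of length $m\ge L_0$ reduces $u$ to at most $(1-p)u+15v\sqrt{L_0/m}$. If $u>xv$ and $m\ge m_0=900L_0/(px)^2$, this is at most $(1-p/2)u$. So at most $\lceil2h\ln(1/x)\rceil\le H$ stages of length at least $m_0$ are played with $u>xv$.

By (1), the action is therefore played at most $9H\max\{H,2m_0\}=\tilde O(h^3/x^2)$ times with $u>xv$. By (3), at most $O(H^2+HL_0/(px^2))=\tilde O(h^2/x^2)$ of these plays reach $g$. Summing over actions completes the proof. ∎

*Proof of Theorem 2.* Assume $\mathcal E\cap\mathcal E'$. Choose $x_0=4\kappa\sqrt{L_1SA/K}$ and let $x=2x_0$. By Lemma 5, at most $K/(4S)$ episodes end in a given room while $V(s)<(1-x)v$. Every room receives more episodes than this, so the deficit of every slow action drops to $x$ or below.

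Fix a room and define
$$r=\max\Big\{4x,\;8\sqrt{L_1Ah^3/\theta}\Big\}.$$
For large enough $L$ we have $r\le1/16$. For each slow action, take the stage $k$ given by Lemma 2 at level $x$. Call the action *early* if (b) holds and $\rho_k>r$.

*Step 1: at most half of the slow actions are early.* Let $y\in[r,1]$ and $N_y=16L_1Ah^3/y^2$. By Lemma 5 at level $y/4$, at most $N_y$ visits have $V(s)<(1-y/2)v$. Since $4N_y\le\theta$, the reference is refreshed after these visits and no later than visit $4N_y$. Thus at most $4N_y$ visits have $V^{\rm ref}(s)<(1-y)v$.

Consider an early action with $\rho_k\in(y,2y]$. All its plays before stage $k$ occur at such visits. Since $k\ge2$, (1) shows that there are at least $E_k/3$ of them. Moreover, Lemmas 2 and 3 give
$$E_k\ge\frac{\gamma hF(2y)}{4x}\ \text{ if }\rho_k\le\frac1{16},\qquad E_k\ge\frac{2^{-15}h^2}{x^2}\text{ and }y>\frac1{32}\ \text{ otherwise}.$$
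Dividing $12N_y$ by these bounds, the number of such actions is
$$O(L_1A)\cdot\max\Big\{x,\;\frac x{hy},\;hx^2\Big\}\le O(L_1A)\cdot\max\Big\{x,\;\frac1h,\;hx^2\Big\}.$$
Our assumptions give $1/h\le2/L$ and $x^2\le hx^2=O(L_1/L)$. There are $O(\ln K)$ values $y=2^ir\le1$. For large enough $L$, the total is at most $(A-1)/2$.

*Step 2: the other slow actions are played often.* By Lemmas 2 and 3, an action that is not early has
$$E_k\ge\min\Big\{\frac{h^3}{128x^2},\;\frac{\gamma hF(r)}{4x}\Big\}.$$
If $r=4x$, then $F(r)\ge h^2/(16x)$. Otherwise $\theta\ge h^5SA/32$ gives $F(r)=\tilde\Omega(h^4\sqrt S)$. In both cases,
$$E_k=\tilde\Omega\big(\min\{h^3/x^2,\;h^5\sqrt S/x\}\big).$$

Each play adds $\Delta/h=xv/(2h)$ to $\bar R_K$, and there are at least $(S-2)(A-1)/2$ such actions. Hence
$$\bar R_K=\tilde\Omega\big(SAv\min\{h^2/x,\;h^4\sqrt S\}\big).$$
Substituting the value of $x$ proves the theorem. ∎

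*Proof of Theorem 3.* For the first bound, take any pair $(\mathring Q,\mathring V)$ in (F1). The target $Q^{(1)}$ and Hoeffding's inequality give
$$(\mathring Q-Q_t)_+(s_t,a_t)\le2B_\star\mathbb I\{m_t=0\}+\tilde O\Big(\frac{B_\star}{\sqrt{m_t}}\Big)+\frac1{m_t}\sum_{l\in I_t}(\mathring V-V_l)_+(s_l').$$
At most $HSA$ steps have $m_t=0$. Summing with (F4) and Cauchy–Schwarz yields an overhead $\tilde O(B_\star HSA+B_\star\sqrt{HSAT})$. We substitute $T\le C_K/c_{\min}$ and $C_K\le B_\star K+R_K$ into (F1) and solve the resulting quadratic inequality. This gives $R_K=\tilde O(B_\star\kappa\sqrt{SAK}+B_\star\kappa^2SA)$.

For the second bound, let $N_t(s)$ be the number of visits to $s$ before step $t$, and define
$$D_t(s)=\big(V^\star(s)-V_t^{\rm ref}(s)\big)_+\,\mathbb I\{N_t(s)<\theta\}.$$
This function is predictable, non-increasing in $t$, and at least $V^{\rm ref}_{T+1}-V^{\rm ref}_t$. Freedman's inequality and (F4) give $\sum_tP_tD_t\le2\sum_tD_t(s_t)+\tilde O(B_\star S)$.

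At the $i$-th visit to $s$ with $i\le\theta$, the reference is at least the value that $V(s)$ had at the start of visit $\lceil i/2\rceil$. So with $\omega_t=\mathbb I\{N_t(s_t)<\theta\}$, whose sum is at most $S\theta$, (F3) gives
$$\sum_tD_t(s_t)\le2\sum_t\omega_t(V^\star-V_t)(s_t)=\tilde O\Big(H^4+B_\star H^2SA+B_\star\sqrt{H^3S^2A\theta}\Big)=\tilde O(B_\star\kappa^4S^{3/2}A).$$
By (F2) and (F5), there is an overhead $\tilde O(\sqrt{B_\star SAC_K}+B_\star\kappa^4S^{3/2}A)$. Applying (F1) as before finishes the proof. ∎

## D Omitted Details for Section 5

*Proof of Theorem 4.* Write $c=c_{\min}$ and $k=K/(SA)$, and let $R^\circ=SA\min\{\sqrt{k/c},\;k^{1/3}/c\}\le K$ be the claimed bound. Let $\ell$ be a large constant multiple of $L_0$, and take $L=\ell^3$.

*Case 1: $H>R^\circ/(SA)$.* Modify the rooms so that every action reaches $g$ immediately. The last action costs $1/2$ and the others cost $1$. The last action is not played until each of the others has been updated, which takes $H$ plays per action. On $\mathcal E'$, this gives $\bar R_K=\Omega(\min\{K,HSA\})=\Omega(R^\circ)$.

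*Case 2: $H\le R^\circ/(SA)$.* Use $M(1,c,\Delta)$ with $\Delta=\ell R^\circ/K$, and assume $\mathcal E\cap\mathcal E'$. From $\ell^3/c\le k\le c^{-6}$ and the bound on $H$, we get
$$c^3\le\Delta\le\frac1{16},\qquad\frac1{\Delta^2}\le\frac k{\ell^2},\qquad\frac H\Delta\le\frac k\ell.$$

The good action always reaches $g$. Using $\hat B\le12$ and (1), its second target after $n$ plays is at least $1-252H\iota/n-\sqrt{\iota/n}$. This is at least $1-\Delta$ once $n\ge n_1=504L_0H/\Delta+4L_0/\Delta^2$. By (1), the good action is therefore played at most $3n_1\le K/(4S)$ times while its $Q$-value is below $1-\Delta$. In each room, one of two things happens.

- The good action is never played with $Q$-value at least $1-\Delta$. Then at least $K/(4S)$ episodes end through slow actions. By (3), these actions are played $\Omega(hAk)$ times in total.
- The good action is played with $Q$-value at least $1-\Delta$. Since the learner is greedy, every slow action then has deficit at most $x=2\Delta$. We have $h/x^2\ge k/(4\ell^2)$ and $(h/x)^{3/2}\ge k/(2\ell)^{3/2}$. By Theorem 1, the slow actions are played $\Omega(hAk/\ell^2)$ times in total.

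Each such play adds $\Delta/h$ to $\bar R_K$. Summing over rooms gives $\bar R_K=\Omega(K\Delta/\ell^2)=\Omega(R^\circ/\ell)$. ∎

*Proof of Theorem 5.* The reference is identically zero, so $\nu^{\rm ref}=0$ and the last sum in (F2) vanishes. The number $P_lV^\star$ is the same for all $l\in I_t$, so $\nu_t\le\frac1{m_t}\sum_{l\in I_t}(V_l(s_l')-P_lV^\star)^2$. By (F4),
$$\sum_t\nu_t\le4\sum_t\big(V^\star(s_t')-P_tV^\star\big)^2+4\sum_t(V^\star-V_t)(s_t)^2+O(B_\star^2S).$$
The first sum is $\tilde O(B_\star C_K+B_\star^2)$, by Freedman's inequality and (F4). The second is $\tilde O(B_\star^2H^3SA)$, by (F3) applied at dyadic values of $r$. Cauchy–Schwarz and (F4) now give
$$\sum_tb_t=\tilde O\Big(\sqrt{HSA\textstyle\sum_t\nu_t}+\sqrt{SAC_K}+B_\star HSA\Big)=\tilde O\Big(\sqrt{B_\star HSAC_K}+B_\star H^2SA\Big).$$
The theorem follows from (F1), (F2) and $C_K\le B_\star K+R_K$. ∎

*Proof of Corollary 6.* Let $\epsilon_0=(SA/K)^{1/3}$, and let $\epsilon$ be the clipping level.

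If $\epsilon\le\epsilon_0$, apply Theorem 4 with $c_{\min}=\epsilon_0$. Clipping has no effect on that instance, and both terms in the minimum equal $(SA)^{1/3}K^{2/3}$.

If $\epsilon>\epsilon_0$, let the first step cost $1$ and lead to a single room in which all actions reach $g$ immediately. One action costs $0$ and the others cost $\epsilon$. The clipped observations do not depend on which action is free, so we may choose it to be the one with the fewest expected plays. The expected regret is then at least $\epsilon K/2$.

For the upper bound, clip at $\epsilon_0$. The clipped instance has optimal values at most $V^\star+\epsilon_0\bar T\le2\bar T$. The true regret exceeds the clipped regret by at most $\epsilon_0\bar TK$. Theorem 5, with $2\bar T$ in place of $B_\star$, bounds the total by
$$\tilde O\Big(\sqrt{SAK/\epsilon_0}+SA/\epsilon_0^2+\epsilon_0K\Big)=\tilde O\big((SA)^{1/3}K^{2/3}\big).\qquad∎$$
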